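# Fast Rates for Nonparametric Reinforcement Learning under a Margin Condition via Multi-Step Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online reinforcement learning with states in $[0,1]^d$, finitely many actions, a $\beta$-Hölder optimal $Q$-function, and a margin condition with exponent $\alpha$. The results hold up to factors polynomial in the horizon, the number of actions and $\log K$, where $K$ is the number of episodes. They cover $\alpha\beta<1$, and also $\alpha\beta=1$ when $\beta\le1$.

If the optimal action is unique almost everywhere, the rate is $K^{1-\frac{\beta(1+\alpha)}{2\beta+d}}$, the fast rate of nonparametric contextual bandits. It requires neither coverage nor smooth transitions. In the one-dimensional Lipschitz case with $\alpha=1$, it improves the known bound from $K^{2/3}$ to $K^{1/3}$.

If exact ties are allowed and the horizon is at least $\log_2K$, the rate becomes $K^{1-\frac{\beta(1+\alpha)}{2\beta+\alpha\beta+d}}$. Ties do not change the bandit rate, so this separates reinforcement learning from contextual bandits by a power of $K$.

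One algorithm attains both rates without knowing $\alpha$. It builds on the adaptive multi-step bootstrap of Xu, Ma and Du (2021).

## 1 Introduction

In a decision problem with continuous states and few actions, the best action is often obvious except near a decision boundary. A *margin condition* expresses this: the states at which the best two actions are within $\delta$ of each other have volume $O(\delta^\alpha)$.

Its effect on contextual bandits, which have horizon $H=1$, is well understood. For $\beta$-Hölder rewards on $[0,1]^d$, the minimax regret over $K$ rounds is of order
$$K^{1-\frac{\beta(1+\alpha)}{2\beta+d}}\tag{1.1}$$
(Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013; Hu, Kallus and Mao, 2022). The margin helps twice. Few contexts can cause a small mistake, and the learner can stop refining its estimates wherever the best action is known.

For online reinforcement learning (RL), the existing guarantees do not have this form. With a Lipschitz $Q^*$, adaptive discretization has regret $\widetilde O(\mathrm{poly}(H)K^{\frac{z+1}{z+2}})$, where the zooming dimension $z$ measures the set of near-optimal state-action pairs (Cao and Krishnamurthy, 2020; Sinclair et al., 2023). Every state has an optimal action, so $z\ge d$ whatever the margin is. As Tiapkin et al. (2023) observe, these bounds adapt to a rich action space but not to a rich state space.

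The difficulty is that a state whose best action is known still has a value, and decisions at earlier steps depend on it. Its estimate therefore seems to need refining forever. This leads to our question:

> **Is the fast rate (1.1) achievable in online reinforcement learning?**

### 1.1 Our Contributions

The answer depends on ties. The *weak* margin condition is the one used for bandits, and it restricts only positive gaps. The *strict* margin condition also requires the optimal action to be unique almost everywhere.

Section 3 defines the corresponding classes of Markov decision processes (MDPs), $\mathcal M_{\rm weak}\supset\mathcal M_{\rm strict}$. Besides the margin, they require only that $Q^*$ is $\beta$-Hölder and that optimal policies have state densities bounded from above.

Throughout, $\alpha>0$, and we assume
$$\alpha\beta\le1\ \text{ if }\beta\le1,\qquad\qquad\alpha\beta<1\ \text{ if }\beta>1.\tag{1.2}$$
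Constants $c,C>0$ depend only on $d,\alpha,\beta$ and the constants $L,C_0$ of Section 3. We write $A$ for the number of actions.

**An Improved Algorithm.** Our algorithm, Multi-step Interval Elimination (MIE), is told neither $\alpha$ nor which margin condition holds.

**Theorem 1.1.** *The expected regret of MIE is at most*
$$C(AH)^C\log^2(2KH)\cdot\begin{cases}K^{1-\frac{\beta(1+\alpha)}{2\beta+d}}&\text{on }\mathcal M_{\rm strict},\\[1mm] K^{1-\frac{\beta(1+\alpha)}{2\beta+\alpha\beta+d}}&\text{on }\mathcal M_{\rm weak}.\end{cases}$$

Both bounds follow from an instance-dependent bound for any function class containing $Q^*$ (Theorem 4.2). That bound charges only for states at which *two* actions are near-optimal.

**A New Lower Bound.** Both exponents are optimal.

**Theorem 1.2.** *Let $A=2$, let $C_0$ exceed a constant depending on $d,\alpha,\beta$, and let $K\ge C$. For every algorithm:*

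1. *For every $H\ge1$, some MDP in $\mathcal M_{\rm strict}$ forces expected regret at least $cK^{1-\frac{\beta(1+\alpha)}{2\beta+d}}$.*
2. *For every $H\ge\log_2K$, some MDP in $\mathcal M_{\rm weak}$ forces expected regret at least $cK^{1-\frac{\beta(1+\alpha)}{2\beta+\alpha\beta+d}}$.*

*In these MDPs the initial state is uniform, the transitions are deterministic and known, and every policy has state densities at most $2$.*

Part 1 is a tie-free version of the bandit lower bound. Part 2 is specific to RL. For $\beta\le1$, with uniform contexts and the weak margin condition, Perchet and Rigollet (2013) attain (1.1) at $H=1$. At $H=\lceil\log_2K\rceil$, every algorithm loses an additional power of $K$.

For a Lipschitz $Q^*$ and $\alpha=1$, the exponents of $K$ are as follows.

| Result | Exponent | $d=1$ |
|---|---|---|
| Zooming bounds for RL | $(d+1)/(d+2)$ | $2/3$ |
| RL with ties (this paper, tight) | $(d+1)/(d+3)$ | $1/2$ |
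| RL without ties (this paper, tight) | $d/(d+2)$ | $1/3$ |
| Contextual bandits | $d/(d+2)$ | $1/3$ |

### 1.2 Main Challenges and Technique Overview

#### 1.2.1 A Hard Example for One-Step Optimism

This example is informal and is not used in the proofs. Take $H=2$ and $\beta=1$. On a set of initial states of volume $\tau^\alpha$, one action is worse by about $\tau$. It leads to a large region that the optimal policy never visits, and in that region the best action is obvious.

A one-step optimistic method keeps trying the bad action until its bonuses over the region fall below $\tau$. This takes about $\tau^{-d-2}$ visits, so the regret is about $\tau\min\{K\tau^\alpha,\tau^{-d-2}\}$. The worst $\tau$ gives the slower rate of Theorem 1.1, although the instance has no ties.

#### 1.2.2 Upper Bound

**Skipping decided states.** Xu, Ma and Du (2021) met the tabular form of this obstacle. Their algorithm eliminates actions and plays the surviving action with the widest confidence interval. It sums observed rewards through states where only one action survives, and bootstraps from the next undecided state. We take these three rules from their work. In our setting they remove the need to estimate values accurately away from the decision boundary.

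**Letting the width choose the resolution.** In a continuous space, a coarse estimate is reused by many finer ones. This can multiply errors at every step; see the discussion of buffering in Cao and Krishnamurthy (2020).

We instead file a sample whose confidence width is about $\rho$ in a cell of resolution about $\rho/H$. Each cell processes its samples in blocks of equal size, and the widths in one block are charged to the preceding block. Each sample is charged once, with amplification $1+1/H$. Only the first block of each cell contributes to the bound.

**Higher smoothness.** For $\beta>1$, local polynomial regression uses signed weights, which can also amplify errors. We use only plain averages. Two states share a cell when the *difference* of any two plausible $Q$-functions is nearly equal at both. Polynomials appear only in the analysis, where they bound the number of cells.

#### 1.2.3 Lower Bound

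The weak margin condition does not restrict regions of exact ties. We fill such a region with binary trees and hide one rewarding leaf in each. Only the path to that leaf has positive gaps, but the learner must search the whole tree. Xu, Ma and Du (2021) use a tree to simulate a many-armed bandit in a tabular MDP. We embed many such trees in the cube while keeping $Q^*$ smooth and all densities bounded.

## 2 Related Work

Margin conditions come from classification. Our two exponents correspond to the strong-density and mild-density rates of Audibert and Tsybakov (2007), although here ties determine which one applies. The bandit rate (1.1) is due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) for $\beta\le1$. Hu, Kallus and Mao (2022) treat $\beta>1$ under density lower bounds and regular decision regions. Slivkins (2014) gives a refined zooming bound for contextual bandits that discards clear winners.

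For RL with a Lipschitz $Q^*$, Song and Sun (2019) and Sinclair et al. (2019) prove worst-case bounds, which were later refined to the zooming bounds above. Maran et al. (2024) and Hu and Simchi-Levi (2026) study higher smoothness, with assumptions on the transitions or Bellman operators and without a margin. Farahmand (2011), Hu, Kallus and Uehara (2021), and Wang et al. (2026) use margins to turn an accurate estimate of $Q^*$ into a more accurate policy. Those results do not bound the cumulative cost of exploration. We know of no earlier online RL guarantee of order (1.1).

In tabular MDPs, Simchowitz and Jamieson (2019) identified the over-exploration of optimistic methods, and Xu, Ma and Du (2021) removed it. Zhang, Zheng and Xue (2025) corrected parts of the latter algorithm and its analysis. Our proofs rely on neither analysis.

We also adapt several other ideas:

- the $1+1/H$ recursion of Jin et al. (2018) and the block updates of Zhang, Zhou and Ji (2020);
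- interval constraints on a class of $Q$-functions, from Wen and Van Roy (2013);
- a sequential complexity measure in the spirit of the eluder dimension (Russo and Van Roy, 2013);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- splitting an episode at its first suboptimal action (Dann et al., 2021).

## 3 Preliminary

An episodic MDP has a state space $\mathcal X$, a set of $A\ge2$ actions, and a horizon $H$. The initial state is drawn from a fixed distribution. At step $h$ the agent sees $x_h$, takes $a_h$, receives $R_h\in[0,1]$, and moves to $x_{h+1}$. The reward and transition laws are unknown and may depend on $h$.

Let $Q_h^*$ and $V_h^*$ be the optimal value functions, with $V^*_{H+1}=0$. The gap is $\Delta_h(x,a)=V_h^*(x)-Q_h^*(x,a)$. Policies are deterministic and Markov, though an algorithm may choose one at random. A policy is *optimal* if it takes a zero-gap action at every state and step.

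If $\pi_k$ is played in episode $k$, telescoping the Bellman equation gives
$$\mathrm{Regret}_K:=\mathbb E\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(x_{k,1})=\mathbb E\sum_{k=1}^K\sum_{h=1}^H\Delta_h(x_{k,h},a_{k,h}).\tag{3.1}$$

Let $m_h(x)$ be the second smallest of the $A$ gaps at $x$, counted with multiplicity. Let $m_h^+(x)$ be the smallest positive gap, or $\infty$ if there is none. Thus $m_h=m_h^+$ where the optimal action is unique, and $m_h=0$ elsewhere.

Theorem 4.2 allows a general $\mathcal X$. Theorems 1.1 and 1.2 take $\mathcal X=[0,1]^d$ and fix constants $L,C_0\ge1$.

Let $\ell=\lceil\beta\rceil-1$. The Hölder class $\Sigma$ consists of the $C^\ell$ functions $f:[0,1]^d\to[0,H]$ whose partial derivatives of orders $1,\dots,\ell$ are bounded by $L$, and which satisfy
$$|f(y)-T_xf(y)|\le L\|x-y\|_\infty^\beta\quad\text{for all }x,y.$$
Here $T_xf$ is the Taylor polynomial of degree $\ell$ at $x$.

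**Assumption 3.1 (Regularity).** For all $h$ and $a$, $Q_h^*(\cdot,a)\in\Sigma$. Under every optimal policy, each $x_h$ has a Lebesgue density at most $C_0$.

**Definition 3.2 (Margin).** An MDP satisfying Assumption 3.1 belongs to

- $\mathcal M_{\rm strict}$ if $\mathrm{vol}\{m_h\le\delta\}\le C_0\delta^\alpha$ for all $h$ and all $\delta>0$;
- $\mathcal M_{\rm weak}$ if $\mathrm{vol}\{m_h^+\le\delta\}\le C_0\delta^\alpha$ for all $h$ and all $\delta>0$.

Nothing is assumed about the state distributions of suboptimal policies.

## 4 Algorithm and Analysis Sketch

MIE takes a class $\mathcal F$ of functions $\mathcal X\to[0,H]$ that contains every $Q_h^*(\cdot,a)$. For Theorem 1.1 we use $\mathcal F=\Sigma$. For a general class, we assume that the suprema below are measurable.

For each $(h,a)$, the algorithm keeps a shrinking *version space* $\mathcal F_{h,a}\subseteq\mathcal F$. It defines
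$$\overline Q_h(x,a)=\sup_{f\in\mathcal F_{h,a}}f(x),\qquad\underline Q_h(x,a)=\inf_{f\in\mathcal F_{h,a}}f(x),$$
$$\mathrm{osc}_{h,a}(x,y)=\sup_{f,g\in\mathcal F_{h,a}}\big|(f-g)(x)-(f-g)(y)\big|.$$
Let $\overline V_h=\max_a\overline Q_h(\cdot,a)$ and $\underline V_h=\max_a\underline Q_h(\cdot,a)$. Both are $0$ at $h=H+1$.

An action $a$ is *active* at $(h,x)$ if $\overline Q_h(x,a)\ge\underline V_h(x)$. A step is *decided* if exactly one action is active at its state, and *undecided* otherwise.

The *levels* are $\rho\in\{H,H/2,H/4,\dots\}$. Set
$$\iota=\log(2KH),\qquad\varepsilon_\rho=\frac{\rho}{8(H+1)},\qquad n_\rho=\Big\lceil\frac{H^2\iota}{\varepsilon_\rho^2}\Big\rceil\le\frac{512H^4\iota}{\rho^2}.$$
For each $(h,a,\rho)$ there is a list of *cells*. A cell consists of a center in $\mathcal X$ and a buffer of samples.

---

**Algorithm 1: Multi-step Interval Elimination (MIE)**

Start with $\mathcal F_{h,a}=\mathcal F$ and no cells. In each episode:

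1. **Collect data.** At step $h$, play an active action $a_h$ maximizing $\overline Q_h(x_h,a)-\underline Q_h(x_h,a)$. Call this maximum $w_h$.

2. **Form targets.** For each undecided step $h$, let $h'$ be the next undecided step, or $H+1$ if there is none. Set
$$\overline Y_h=\sum_{i=h}^{h'-1}R_i+\overline V_{h'}(x_{h'}),\qquad\underline Y_h=\sum_{i=h}^{h'-1}R_i+\underline V_{h'}(x_{h'}).$$

3. **File samples.** For each undecided step $h$ with $w_h>0$:
   - Take the level $\rho$ with $\rho/2<w_h\le\rho$.
   - Choose the first cell of $(h,a_h,\rho)$ whose center $y$ has $\mathrm{osc}_{h,a_h}(x_h,y)\le\varepsilon_\rho$. If there is none, open a cell with center $x_h$.
   - Add $(x_h,\underline Y_h,\overline Y_h)$ to that cell's buffer.

4. **Update.** If a buffer of $(h,a,\rho)$ holds $n_\rho$ samples $(x_i,\underline Y_i,\overline Y_i)$, keep only those $f\in\mathcal F_{h,a}$ with
$$\operatorname{avg}_i\underline Y_i-\varepsilon_\rho\ \le\ \operatorname{avg}_if(x_i)\ \le\ \operatorname{avg}_i\overline Y_i+\varepsilon_\rho.\tag{4.1}$$
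Then empty the buffer.

If a version space becomes empty, stop updating and play any fixed policy.

---

The samples that enter a buffer between two emptyings form a *block*. The last block of a cell may be incomplete.

**Technical nuances.** The version spaces change only in item 4. Hence the cell and block of a sample are determined when its action is chosen, before its target is observed.

For $\mathcal F=\Sigma$ and $\beta\le1$, all the suprema are linear programs of polynomial size. This is because a Hölder function on a finite set extends to the cube with the same constant and range. We make no computational claim for $\beta>1$.

The regret is governed by the following quantity.

**Definition 4.1 (Contested States and Separated Sequences).** Let
$$Z_{h,a}(\rho)=\{x:\ m_h(x)\le2\rho\ \text{ and }\ \Delta_h(x,a)\le2\rho\}.$$
A sequence $x_1,\dots,x_N$ is *$\rho$-separated* if, for all $j<t$, there are $f,g\in\mathcal F$ such that
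$$\max_{i\le t}|(f-g)(x_i)|\le\rho\qquad\text{and}\qquad|(f-g)(x_t)-(f-g)(x_j)|>\varepsilon_\rho.$$
Let $N_{h,a}(\rho)$ be the maximal length of such a sequence in $Z_{h,a}(\rho)$. For $\tau>0$, define
$$\mathcal N(\tau)=\sum_{h,a}\ \sum_{\text{levels }\rho\ge\tau/16}\frac{N_{h,a}(\rho)}{\rho},\qquad\mu(\tau)=\sup_{\pi\text{ optimal}}\mathbb P^\pi\big(\exists h:\ m_h^+(x_h)\le\tau\big).$$

**Theorem 4.2 (Instance-Dependent Bound).** *If $\mathcal F$ contains every $Q_h^*(\cdot,a)$, then for every $\tau>0$, MIE satisfies*
$$\mathrm{Regret}_K\le5600\,H^6\iota\,\mathcal N(\tau)+KH\tau\,\mu(\tau)+H.$$

**Comparison to previous bounds.** Let $\mathcal F$ be the $L$-Lipschitz functions on a compact metric space. Then $N_{h,a}(\rho)$ is at most the packing number of $Z_{h,a}(\rho)$ at scale $\varepsilon_\rho/(2L)$.

Suppose these packing numbers are at most $\mathrm{poly}(H)\rho^{-z}$. Using only $\mu\le1$, Theorem 4.2 gives regret $\widetilde O(\mathrm{poly}(A,H)K^{\frac{z+1}{z+2}})$. This has the form of the zooming bound, but $z$ now measures only the contested states. It can be smaller than the dimension of the state space.

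### 4.1 Proof Outline

Call an episode *valid* if, at its start, $Q_h^*(\cdot,a)\in\mathcal F_{h,a}$ for all $h$ and $a$. Let $\mathcal E$ be the event that all $K$ episodes are valid. For an undecided step $h$, write $w'_h=w_{h'}$, with $w_{H+1}=0$.

#### 4.1.1 Key Steps for Theorem 4.2

The proofs are in Appendix A. The first lemma records the properties of the widest-interval rule, as in Xu, Ma and Du (2021).

**Lemma 4.3 (Action Elimination).** *At every step of a valid episode:*

1. *If the step is decided, then $\Delta_h(x_h,a_h)=0$.*
2. *$\underline V_h(x_h)\le V_h^*(x_h)\le\overline V_h(x_h)\le\underline V_h(x_h)+w_h$.*
3. *If the step is undecided, then $\Delta_h(x_h,a_h)\le2w_h$ and $m_h(x_h)\le2w_h$.*

Because decided steps are played optimally, skipping them introduces no bias.

**Lemma 4.4 (Validity).** *$\mathbb P(\mathcal E)\ge1-1/(2KH)$.*

Cells are opened only at undecided steps, which confines their centers to contested states.

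**Lemma 4.5 (Number of Cells).** *On $\mathcal E$, the list $(h,a,\rho)$ has at most $N_{h,a}(\rho)$ cells.*

After the first block of a cell, the widths obey a recursion with no additive term.

**Lemma 4.6 (Width Recursion).** *On $\mathcal E$, suppose a sample of width $w$ enters a cell whose most recent complete block is $B$. Then $w\le(1+\frac1H)\operatorname{avg}_{i\in B}w_i'$.*

**Lemma 4.7 (Solving the Recursion).** *On $\mathcal E$, for every $h$ and every $\tau>0$,*
$$\sum_{k:\ (k,h)\text{ undecided}}\big(w_{k,h}-\tau/4\big)_+\le512e\,H^4\iota\,\mathcal N(\tau).$$

#### 4.1.2 Key Steps for Theorem 1.1

It remains to bound $N_{h,a}(\rho)$ for $\mathcal F=\Sigma$. For $s\in\{1,\frac12,\frac14,\dots\}$, partition $[0,1]^d$ into the usual nested dyadic cubes of side $s$. The next two lemmas are proved in Appendix B.

**Lemma 4.8 (One Cube).** *Let $Ls^\beta\le\varepsilon_\rho/8$. A $\rho$-separated sequence in a dyadic cube of side $s$ has length at most $CH^C\log(2H/\rho)$. If $\beta\le1$, its length is at most $1$.*

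**Lemma 4.9 (Contested Cubes).** *Fix an MDP in $\mathcal M_{\rm strict}$ and a step $h$. The dyadic cubes of side $s$ that meet $\{m_h\le2Ls^\beta\}$ have total volume at most $CA^Cs^{\alpha\beta}$.*

## 5 Lower Bound

We describe the instances for part 2 of Theorem 1.2. Appendix C proves both parts.

Define a bump on $[0,1]^d$, extended by zero outside, by
$$\psi(u)=\begin{cases}\big(\min_j\min\{u_j,1-u_j\}\big)^\beta&\text{if }\beta\le1,\\ \prod_j\big(u_j(1-u_j)\big)^\beta&\text{if }\beta>1.\end{cases}$$
Let $q$ be the smallest power of two with $q^{2\beta+\alpha\beta+d}\ge K$. Put $s=1/q$ and $\gamma=c_1s^\beta$, where $c_1$ is a small constant. Let $B=2^J$ be the largest power of two with $2B\le q^{\alpha\beta}$.

Since $\alpha\beta\le1$, the number $2B$ divides $q$. For large $K$ we also have $B\ge2$ and $J+1\le\log_2q\le\log_2K\le H$.

Split the cubes of side $s$ into *groups* of $2B$ consecutive cubes along the first axis. A state is described by its group $g$, its position $i\in\{0,\dots,2B-1\}$, and its rescaled coordinate $u\in[0,1]^d$ within the cube. Each group has a hidden leaf $i_g^*\in\{0,\dots,B-1\}$.

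The initial state is uniform, and the actions are $0$ and $1$. Transitions preserve $g$ and $u$.

- **Steps $h\le J$.** The reward is $0$. If $i<2^{h-1}$, action $a$ moves to position $i+a2^{h-1}$. Otherwise both actions move to position $B+(i\bmod B)$.
- **Step $J+1$.** Both actions give a Bernoulli reward with mean $\frac12+\gamma\psi(u)\mathbf 1\{i=i_g^*\}$. The state does not move.
- **Later steps.** The reward is $0$, and the state does not move.

An episode that starts at position $0$ chooses one of $B$ leaves. Each group receives $Ks^d$ such episodes in expectation, which is too few to locate the hidden leaf. At each step, at most one cube per group has positive gaps, so the weak margin condition holds.

## 6 Conclusion

With almost-everywhere unique optimal actions, nonparametric RL has the same margin-dependent regret exponent as contextual bandits. With ties and a logarithmic horizon, its exponent is strictly larger. One algorithm is optimal in both cases.

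Three questions remain open. We have not optimized the dependence on $H$ and $A$. For ties and a constant horizon $H\ge2$, we only place the exponent between our two values. Finally, we do not determine the rate when $\beta>1$ and $\alpha\beta\ge1$.

## Appendix A. Missing Proofs in Section 4.1.1

### A.1 Proof of Lemma 4.3

We omit $h$ and $x_h$ from the notation. Validity gives $\underline Q\le Q^*\le\overline Q$, and hence $\underline V\le V^*\le\overline V$. An optimal action $a^*$ has $\overline Q(a^*)\ge V^*\ge\underline V$, so it is active. This proves part 1.

A maximizer $b$ of $\overline Q$ is active. Therefore $\overline V-\underline V\le\overline Q(b)-\underline Q(b)\le w$, which proves part 2.

For any active action $a$,
$$Q^*(a^*)\le\underline Q(a^*)+w\le\overline Q(a)+w\le Q^*(a)+2w.$$
Thus every active action has gap at most $2w$. At an undecided step there are at least two such actions, which proves part 3. ∎

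### A.2 Proof of Lemma 4.4

For an undecided step $(k,h)$ of a valid episode, define
$$Y^*_{k,h}=\sum_{i=h}^{h'-1}R_i+V^*_{h'}(x_{h'})\in[0,H],\qquad\xi_{k,h}=Y^*_{k,h}-Q_h^*(x_h,a_h).$$
Set $\xi_{k,h}=0$ in all other cases. By Lemma 4.3(1), the actions strictly between $h$ and $h'$ are optimal. Therefore
$$\xi_{k,h}=\sum_{i=h}^H\mathbf 1\{i<h'\}\Big(R_i+V^*_{i+1}(x_{i+1})-Q_i^*(x_i,a_i)\Big).$$

The event $\{i<h'\}$ is determined by the history through $x_i$. The bracket has mean zero given the history through $a_i$. Let $\mathcal G_{k,h}$ be the history through $a_{k,h}$. It follows that, given $\mathcal G_{k,h}$, the variable $\xi_{k,h}$ has mean zero and lies in a known interval of length $H$. It is also $\mathcal G_{k+1,h}$-measurable.

Fix $(k_0,h)$. Condition on $\mathcal G_{k_0,h}$, on the event that this step starts a block $B$ at level $\rho$. For $k\ge k_0$, the indicator $I_k$ that $(k,h)$ joins $B$ is $\mathcal G_{k,h}$-measurable. By Hoeffding's lemma, for every real $\eta$, the process
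$$\exp\Big(\sum_{k=k_0}^tI_k\big(\eta\,\xi_{k,h}-\eta^2H^2/8\big)\Big)$$
is a supermartingale in $t$.

Apply Markov's inequality at $t=K$ with $\eta=\pm4\varepsilon_\rho/H^2$. This gives
$$\mathbb P\big(B\text{ is completed and }|\operatorname{avg}_B\xi|>\varepsilon_\rho\big)\le2e^{-2n_\rho\varepsilon_\rho^2/H^2}\le\frac{2}{(2KH)^2}.$$
There are $KH$ choices of $(k_0,h)$. So with probability at least $1-1/(2KH)$, every completed block has $|\operatorname{avg}_B\xi|\le\varepsilon_\rho$.

On this event we use induction over episodes. The first episode is valid. Suppose episodes $1,\dots,k$ are valid. By Lemma 4.3(2), all their samples satisfy $\underline Y\le Y^*\le\overline Y$. Hence the true $Q$-function satisfies (4.1) for every block completed in episode $k$, and episode $k+1$ is valid. ∎

### A.3 Proof of Lemma 4.5

List the centers $x_1,\dots,x_N$ in the order in which they were opened. Each was opened at an undecided step with action $a$ and width at most $\rho$. By Lemma 4.3(3), each lies in $Z_{h,a}(\rho)$.

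Let $j<t$. When $x_t$ was opened, we had $\mathrm{osc}_{h,a}(x_t,x_j)>\varepsilon_\rho$. Some pair $f,g$ in the version space at that time witnesses this inequality. Version spaces only shrink, so $f$ and $g$ were also present when each $x_i$ with $i\le t$ was opened. Hence $|(f-g)(x_i)|\le\rho$ for all $i\le t$, and the sequence is $\rho$-separated. ∎

### A.4 Proof of Lemma 4.6

Let the cell have center $y$ and level $\rho$, and let $x$ be the state of the new sample. Take $f,g$ in the current version space and put $u=f-g$.

Both functions were present when each sample of $B$ was filed. Therefore $|u(x_i)-u(y)|\le\varepsilon_\rho$ for all $i\in B$. Likewise $|u(x)-u(y)|\le\varepsilon_\rho$. Both functions also satisfy (4.1) for $B$. Using Lemma 4.3(2), we obtain
$$u(x)\le\operatorname{avg}_Bu(x_i)+2\varepsilon_\rho\le\operatorname{avg}_B(\overline Y_i-\underline Y_i)+4\varepsilon_\rho\le\operatorname{avg}_Bw_i'+4\varepsilon_\rho.$$
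The supremum of the left side over $f,g$ is $w$. Since $w>\rho/2$, we have $4\varepsilon_\rho<w/(H+1)$. Rearranging proves the claim. ∎

### A.5 Proof of Lemma 4.7

Let $\lambda=1+1/H$. For an undecided step, define
$$z_{k,h}=(\lambda^hw_{k,h}-\tau/4)_+,\qquad z'_{k,h}=z_{k,h'},$$
where $z_{k,H+1}=0$.

Consider a sample that is not in the first block of its cell, and let $B$ be the preceding block. All samples in the cell share the same step $h$, and each has $h'\ge h+1$. Lemma 4.6 and convexity of the positive part give
$$z_{k,h}\le\Big(\operatorname{avg}_{i\in B}\lambda^{h+1}w_i'-\tau/4\Big)_+\le\operatorname{avg}_{i\in B}z_i'.$$
The block after $B$ has at most $|B|$ samples. The sum of their $z$ values is therefore at most $\sum_{i\in B}z_i'$.

A first block at level $\rho$ has at most $n_\rho$ samples. Each has $z\le(e\rho-\tau/4)_+$, which is zero if $\rho<\tau/16$. Undecided steps of width zero also have $z=0$. Summing over cells and using Lemma 4.5, we get for each $h$
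$$\sum_{k:\ (k,h)\text{ undecided}}(z_{k,h}-z'_{k,h})\le\sum_a\sum_{\rho\ge\tau/16}N_{h,a}(\rho)\,n_\rho\,e\rho.$$

Fix $h_0$ and sum this inequality over $h\ge h_0$. The right side is at most $512eH^4\iota\,\mathcal N(\tau)$.

Within each episode, the left side telescopes to the value of $z$ at the first undecided step at or after $h_0$, or to zero if there is none. This value is nonnegative. If $(k,h_0)$ is undecided, it equals $z_{k,h_0}\ge(w_{k,h_0}-\tau/4)_+$. This proves the lemma for $h_0$. ∎

### A.6 Proof of Theorem 4.2

Write $\Delta_{k,h}=\Delta_h(x_{k,h},a_{k,h})$, and let $G_k=\sum_h\Delta_{k,h}\mathbf 1\{\Delta_{k,h}>\tau\}$.

**Large gaps.** On $\mathcal E$, a step with $\Delta_{k,h}>\tau$ is undecided and has $w_{k,h}-\tau/4\ge\Delta_{k,h}/4$, by Lemma 4.3. Summing Lemma 4.7 over $h$ gives
$$\sum_kG_k\le2048e\,H^5\iota\,\mathcal N(\tau)\le5600\,H^5\iota\,\mathcal N(\tau).\tag{A.1}$$

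**Small gaps.** Let $S_k$ be the event that episode $k$ contains a suboptimal action and the first such action has gap at most $\tau$. We claim that
$$\sum_h\Delta_{k,h}\le HG_k+H\tau\mathbf 1_{S_k}.\tag{A.2}$$
This is clear on $S_k$, and also when all actions are optimal. In the remaining case $G_k>\tau$, so the small gaps sum to at most $(H-1)\tau\le(H-1)G_k$.

To bound $\mathbb P(S_k)$, condition on $\pi_k$. Replace each suboptimal action of $\pi_k$ by an optimal one. The result is an optimal policy. The two policies can be coupled to visit the same states up to and including the state of the first suboptimal action. On $S_k$, that state has $m_h^+\le\tau$. Thus $\mathbb P(S_k)\le\mu(\tau)$.

**Conclusion.** Outside $\mathcal E$, the gaps sum to at most $KH^2$. By Lemma 4.4, this contributes at most $H/2$ in expectation. Combining (3.1), (A.1) and (A.2) proves the theorem. ∎

## Appendix B. Regret Analysis for Hölder Classes

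### B.1 Proof of Lemma 4.8

Let $x_0$ be the lowest corner of the cube. Let $\phi(x)\in[0,1]^p$ list the monomials of degree at most $\ell$ in $(x-x_0)/s$, where $p=\binom{d+\ell}{d}$.

For $f,g\in\Sigma$, Taylor expansion gives a vector $\theta$ with $\|\theta\|_\infty\le2LH$ and $|f-g-\theta^\top\phi|\le\varepsilon_\rho/4$ on the cube. Hence, for each pair $j<t$ in a separated sequence, there is a $\theta$ with
$$\|\theta\|_\infty\le2LH,\qquad\max_{i\le t}|\theta^\top\phi(x_i)|\le2\rho,\qquad|\theta^\top(\phi(x_t)-\phi(x_j))|>\varepsilon_\rho/2.\tag{B.1}$$
If $\beta\le1$, then $\phi\equiv1$, so no such pair exists.

In general, let $e_1,\dots,e_p$ be the standard basis and set
$$W_t=\Big\{\frac{\rho}{LH}e_1,\dots,\frac{\rho}{LH}e_p\Big\}\cup\{\phi(x_i):i\le t\}.$$
The vector $\theta$ in (B.1) satisfies $|\theta^\top b|\le2\rho$ for all $b\in W_t$.

Let $D_t$ be the largest absolute determinant of $p$ vectors from $W_t$. It is nondecreasing in $t$. By Hadamard's inequality it lies in $[(\rho/(LH))^p,\,p^{p/2}]$. Group the indices $t$ by the value of $\lfloor\log_2D_t\rfloor$. There are at most $2+p\log_2(\sqrt p\,LH/\rho)$ groups.

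Fix a group with first index $t_0$, and let $b_1,\dots,b_p\in W_{t_0}$ attain $D_{t_0}$. For $t$ in the group, write $\phi(x_t)=\sum_ic_{t,i}b_i$. Cramer's rule gives $|c_{t,i}|\le D_t/D_{t_0}<2$.

For $j<t$ in the group, (B.1) gives $\varepsilon_\rho/2<2\rho p\,\|c_t-c_j\|_\infty$. Equivalently,
$$\|c_t-c_j\|_\infty>\frac1{32p(H+1)}.$$
The box $[-2,2]^p$ contains at most $(128p(H+1))^p$ points with this separation. Multiplying by the number of groups proves the lemma. ∎

### B.2 Proof of Lemma 4.9

Write $m=m_h$, and let $v(s)$ be the volume in question. The margin $m(x)$ is the largest of the $A$ action values minus the second largest. So changing each value by at most $\eta$ changes it by at most $2\eta$.

**The case $\beta\le1$.** Every counted cube lies in $\{m\le4Ls^\beta\}$. Hence $v(s)\le C_0(4L)^\alpha s^{\alpha\beta}$.

**The case $\beta>1$.** We use the following consequence of the theorem of Wongkew (1993).

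> *Let $P$ be a nonzero polynomial of degree at most $\ell$ on $\mathbb R^d$. For every $\eta>0$, the points of $[0,1]^d$ within distance $\eta$ of its zero set have volume at most $C_{d,\ell}\,\eta$.*

Let $\Lambda\ge2$ be a power of two. Every cube $U'$ counted by $v(s/\Lambda)$ lies in a cube $U$ counted by $v(s)$.

Let $P_a$ be the Taylor polynomial of $Q_h^*(\cdot,a)$ at a corner of $U$. Let $\tilde m$ be the largest of the values $P_a$ minus the second largest. Then $|m-\tilde m|\le2Ls^\beta$ on $U$. Therefore $U'$ meets the set
$$E=\{x\in U:\tilde m(x)\le4Ls^\beta\},\qquad\text{and}\qquad E\subseteq\{m\le6Ls^\beta\}.$$

A point of $U$ lies outside $E$ exactly when, for some $a$, all the polynomials $P_a-P_b-4Ls^\beta$ with $b\ne a$ are positive there. Since $U'$ is connected, one of two cases holds:

- $U'\subseteq E$;
- $U'$ contains a zero of one of these polynomials that is not identically zero.

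Cubes of the first kind have total volume at most $C_0(6Ls^\beta)^\alpha$, by the margin condition. By the rescaled tube bound, cubes of the second kind fill at most a fraction $C_1A^2/\Lambda$ of $U$, where $C_1$ depends only on $d$ and $\ell$. Thus
$$v(s/\Lambda)\le\frac{C_1A^2}{\Lambda}v(s)+C_0(6L)^\alpha s^{\alpha\beta}.$$

Since $\alpha\beta<1$, we can choose $\Lambda\le CA^C$ with $C_1A^2\Lambda^{\alpha\beta-1}\le1/2$. Then $\bar v(s)=v(s)/s^{\alpha\beta}$ satisfies
$$\bar v(s/\Lambda)\le\tfrac12\bar v(s)+C_0(6L)^\alpha\Lambda^{\alpha\beta}.$$
Also $\bar v(s)\le\Lambda^{\alpha\beta}$ for $s>1/\Lambda$. By induction, $\bar v(s)\le2C_0(6L)^\alpha\Lambda^{\alpha\beta}$ for every dyadic $s$. ∎

### B.3 Proof of Theorem 1.1

Set $\alpha'=\alpha$ on $\mathcal M_{\rm strict}$ and $\alpha'=0$ on $\mathcal M_{\rm weak}$. For a level $\rho$, let $s$ be the largest dyadic side with $Ls^\beta\le\varepsilon_\rho/8$. Then $s^{-d}\le C(H/\rho)^{d/\beta}$.

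We claim that the cubes of side $s$ meeting $Z_{h,a}(\rho)$ have total volume at most $CA^C\rho^{\alpha'}$. This is trivial if $\alpha'=0$ or $\rho>1$.

Otherwise, let $s_0$ be the smallest dyadic side with $Ls_0^\beta\ge\rho$. Then $s\le s_0\le1$ and $s_0^\beta\le2^\beta\rho$. Moreover $Z_{h,a}(\rho)\subseteq\{m_h\le2Ls_0^\beta\}$. Lemma 4.9 at side $s_0$ proves the claim.

A subsequence of a separated sequence is separated. Applying Lemma 4.8 in each cube therefore gives
$$N_{h,a}(\rho)\le C(AH)^C\log(2H/\rho)\,\rho^{\alpha'-d/\beta}.$$
Since $\alpha'\le d/\beta$, the sum defining $\mathcal N$ is dominated by a geometric series. For $\tau\le1$,
$$\mathcal N(\tau)\le C(AH)^C\log(2H/\tau)\,\tau^{\alpha'-d/\beta-1}.$$

In both classes, the density bound and the weak margin condition give $\mu(\tau)\le HC_0^2\tau^\alpha$. Theorem 4.2 now yields
$$\mathrm{Regret}_K\le C(AH)^C\,\iota\,\log(2H/\tau)\Big(\tau^{\alpha'-d/\beta-1}+K\tau^{1+\alpha}\Big).$$
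The two terms are equal at $\tau=K^{-\beta/(2\beta+(\alpha-\alpha')\beta+d)}$. This choice gives both bounds. The algorithm does not depend on $\tau$. ∎

## Appendix C. Lower Bounds: Proof of Theorem 1.2

### C.1 Supporting Claims

**Margin of the bump.** There is a constant $C_\psi$ such that
$$\mathrm{vol}\{u\in[0,1]^d:\psi(u)\le t\}\le C_\psi t^\alpha\quad\text{for all }t>0.\tag{C.1}$$
For $\beta\le1$, the volume is at most $\min\{1,2d\,t^{1/\beta}\}$, and $\alpha\le1/\beta$. For $\beta>1$, apply Markov's inequality to $\psi^{-\alpha}$, which is integrable because $\alpha\beta<1$.

**Smoothness of the bumps.** The function $\psi$ takes values in $[0,1]$ and is $C^\ell$ on $\mathbb R^d$. Its derivatives of order $\ell$ are $(\beta-\ell)$-Hölder.

The rescaling $s^\beta\psi(\cdot/s)$ preserves their Hölder constants. For $s\le1$ it also keeps all derivatives of order at most $\ell$ bounded. A signed sum of such bumps on distinct grid cubes at most doubles the Hölder constants, because any two points involve at most two bumps. The function $(x_1-b)_+^\beta$ has the same regularity on $[0,1]^d$, uniformly over $b\in[0,1]$.

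We may therefore fix $c_1\le1/16$, depending only on $d$ and $\beta$, so that all the $Q$-functions below lie in $\Sigma$.

**Information bounds.** For $p,p'\in[\frac7{16},\frac9{16}]$,
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}\le5(p-p')^2.\tag{C.2}$$
We combine this with the chain rule for KL divergence and Pinsker's inequality. Let $\kappa=\int\psi>0$, and let $\nu$ be the distribution with density $\psi/\kappa$.

### C.2 Proof of Part 1

We follow the hypercube argument of Rigollet and Zeevi (2010), with an added term that removes ties.

Let $q=\lceil K^{1/(2\beta+d)}\rceil$, $s=1/q$ and $\gamma=c_1s^\beta$. Let $b=\lceil q^{1-\alpha\beta}\rceil/q$, so that $s^{\alpha\beta}\le b\le\min\{1,2s^{\alpha\beta}\}$. The slab $\{x_1\le b\}$ consists of $bs^{-d}$ grid cubes, with lowest corners $y_j$. For signs $\sigma_j\in\{\pm1\}$, put
$$f_\sigma(x)=\gamma\sum_j\sigma_j\,\psi\big((x-y_j)/s\big)+c_1(x_1-b)_+^\beta.$$

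The initial state is uniform and never moves. At step 1, the two actions give Bernoulli rewards with means $\frac12$ and $\frac12+f_\sigma(x)$. At later steps they give rewards $1$ and $0$.

**Membership in $\mathcal M_{\rm strict}$.** We have $m_h=1$ for $h\ge2$, and $m_1=|f_\sigma|$. By (C.1) and $\alpha\le1/\beta$,
$$\mathrm{vol}\{m_1\le\delta\}\le bC_\psi(\delta/\gamma)^\alpha+\min\{1,(\delta/c_1)^{1/\beta}\}\le(2C_\psi+1)c_1^{-\alpha}\delta^\alpha.$$

**Regret.** Draw the signs independently and uniformly. Fix a cube $j$ and all the other signs. Let $\mathbb P_\pm$ be the laws of the interaction when $\sigma_j=\pm1$. By (C.2),
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le20\gamma^2Ks^d\le20c_1^2\le\tfrac12.$$
Their total variation distance is therefore at most $1/2$.

Draw $u\sim\nu$ independently, and consider the first-step action of $\pi_k$ at $y_j+su$. Averaged over $\sigma_j$, this action is wrong with probability at least $1/4$. The expected first-step regret from cube $j$ in episode $k$ equals $\gamma\kappa s^d$ times this probability.

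Summing over $j$ and $k$, the average regret is at least
$$Kb\gamma\kappa/4\ge cKs^{\beta(1+\alpha)}.$$
Some choice of signs attains the average. Since $q\le2K^{1/(2\beta+d)}$, this proves part 1. ∎

### C.3 Proof of Part 2

We use the instances of Section 5. Points on cube faces have $\psi=0$ and stay on faces, so their assignment to cubes does not matter.

**Smoothness.** Positions at least $B$ never return to the tree. Hence, for $h\le J$,
$$Q_h^*\big((g,i,u),a\big)=\tfrac12+\gamma\psi(u)\,\mathbf 1\big\{i<2^{h-1}\text{ and }i+a2^{h-1}=(i_g^*\bmod2^h)\big\}.$$
At step $J+1$, $Q^*$ is the mean reward, and afterwards it is zero. Each $Q_h^*(\cdot,a)$ is thus a constant plus bumps on distinct cubes, so it lies in $\Sigma$.

**Density.** Fix any policy, and fix $g$ and $u$. After the first step, a position below $B$ can be occupied only by a trajectory that started at position $0$. Position $B+j$ can be occupied only by trajectories that started at $j$ or $B+j$. All moves are translations, so every state density is at most $2$.

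**Margin.** Positive gaps occur only at steps $h\le J$, and only at position $i_g^*\bmod2^{h-1}$ of each group. There they equal $\gamma\psi(u)$. Since $2B>q^{\alpha\beta}/2$, inequality (C.1) gives
$$\mathrm{vol}\{m_h^+\le\delta\}\le\frac{C_\psi}{2B}\Big(\frac\delta\gamma\Big)^\alpha\le2C_\psi c_1^{-\alpha}\delta^\alpha.$$
The instances therefore belong to $\mathcal M_{\rm weak}$.

**Regret.** Draw the hidden leaves independently and uniformly. Fix a group $g$ and the hidden leaves of all other groups. Let $\mathbb P_i$ be the law of the interaction when $i_g^*=i$. Let $\mathbb P_\circ$ be the law when group $g$ has no bump.

Let $T_i$ count the episodes that are at leaf $i$ of group $g$ at step $J+1$. An episode reaches a leaf of this group exactly when it starts at position $0$ of the group. Hence $\sum_{i<B}\mathbb E_\circ T_i=Ks^d$.

By (C.2), $\mathrm{KL}(\mathbb P_\circ\|\mathbb P_i)\le5\gamma^2\,\mathbb E_\circ T_i$. Pinsker's and Jensen's inequalities give
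$$\frac1B\sum_{i<B}\mathrm{TV}(\mathbb P_\circ,\mathbb P_i)\le\sqrt{\frac{5\gamma^2Ks^d}{2B}}\le\sqrt{10}\,c_1\le\frac14.$$
The second inequality uses $B>q^{\alpha\beta}/4$ and $K\le q^{2\beta+\alpha\beta+d}$.

Draw $u\sim\nu$ independently, and let $I_k$ be the leaf that $\pi_k$ reaches from $(g,0,u)$. Since $\sum_{i<B}\mathbb P_\circ(I_k=i)=1$ and $B\ge2$,
$$\frac1B\sum_{i<B}\mathbb P_i(I_k=i)\le\frac1B+\frac14\le\frac34.$$

Under $\mathbb P_i$, the expected regret from group $g$ in episode $k$ is $\gamma\kappa s^d\,\mathbb P_i(I_k\ne i)$. There are $s^{-d}/(2B)$ groups, and $1/(2B)\ge s^{\alpha\beta}$. The average regret is therefore at least
$$\frac{K\gamma\kappa}{8B}\ge\frac{c_1\kappa}{4}\,Ks^{\beta(1+\alpha)}.$$
Some choice of hidden leaves attains the average. Since $q\le2K^{1/(2\beta+\alpha\beta+d)}$, this proves part 2. ∎
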